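\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
{\theoremstyle{remark}\newtheorem{remark}{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sampling thresholds for deep least squares]{Sharp sampling thresholds for the deep first-order system least squares method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many quadrature points the deep First-Order System Least Squares (FOSLS) method needs. Consider shallow networks with $n$ neurons, an activation such as $\tanh$, and parameters of Euclidean norm at most $R$. On polytopes in $\R^d$ and on planar Lipschitz domains, we prove that $\min\{\sqrt n\,R,R^{2d/(d+1)}\}$ random points, up to logarithmic factors, make the sampled method essentially as accurate as the method with exact integration, for every right-hand side in $L^2$. No algorithm is quasi-optimal with substantially fewer points. We also prove almost sure convergence when width, radius and number of points grow together, and find the critical growth exponent of the radius for both uniform and graded sampling.
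\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Most neural network solvers for PDEs minimize the norm of a residual, and replace the integrals in this norm by averages over random points. A network with large parameters can have a small residual at these points and a large one elsewhere. The size of the parameters must therefore be tied to the number of points. In this work we find the precise relation for the deep FOSLS method of Bersetche and Borthagaray \cite{BB}.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Its boundary is divided by a Lipschitz interface into relatively open parts $\Gamma_D\neq\emptyset$ and $\Gamma_N$. Given $f\in L^2(\Omega)$, we consider
\begin{equation}\label{eq:problem}
-\Div(A\nabla u)+Bu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad A\nabla u\cdot\nu=0\ \text{ on }\Gamma_N .
\end{equation}
Here $A$ is bounded, symmetric and uniformly positive definite, and $Bu=\beta\cdot\nabla u+\beta_0u$ has bounded coefficients. We write $H^1_D$ for the functions in $H^1(\Omega)$ with zero trace on $\Gamma_D$, and assume that the weak form of \eqref{eq:problem} is well posed in $H^1_D$. We denote by $H_N$ the space of those $\phi\in H(\Div;\Omega)$ with $\int_\Omega (w\Div\phi+\phi\cdot\nabla w)=0$ for all $w\in H^1_D$, and set $\calA=H^1_D\times H_N$. For $q=(u,\phi)$, let
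\[
Jq=(u,\nabla u,\phi,\Div\phi),\qquad Tq=(\phi-A\nabla u,\ \Div\phi-Bu),\qquad \|q\|_X=\|Jq\|,
\]
where $\|\cdot\|$ is the $L^2(\Omega)$ norm. Thus $Tq=\mathbf C(x)Jq$ with a bounded matrix field $\mathbf C$. By \cite{Cai94},
\begin{equation}\label{eq:elliptic}
c\|q\|_X\le\|Tq\|\le C\|q\|_X\qquad\text{for all }q\in\calA .
\end{equation}
If $u_0$ solves \eqref{eq:problem} and $q_0=(u_0,A\nabla u_0)$, the least-squares loss
\[
\calL(q)=\|Tq+(0,f)\|^2=\|T(q-q_0)\|^2
\]
is therefore equivalent to $\|q-q_0\|_X^2$.

The analysis in \cite{BB} concerns the minimization of an $N$-point Monte Carlo approximation $\calL_N$ of $\calL$ over networks $q_\Theta$ with one hidden layer of width $n$ and $|\Theta|\le R$. Its main result \cite[Theorem 3.3]{BB} assumes that such networks can approximate $q_0$. It states that any accuracy is almost surely reached if one first takes $n$ large, then $R$, and then $N$. It gives no relation among these three numbers, and \cite[Remark 4]{BB} leaves the choice of the regularization open.

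Quantitative estimates have since been obtained in two ways. The first uses Rademacher complexities, as in \cite{SZK} and, for first-order formulations, in \cite{LTYZ,GFSD}; see \cite{Lu} for localized estimates and \cite{DBB} for ridge regularization. The resulting bounds on the loss contain an additive term of order $N^{-1/2}$ or $N^{-1}$, however accurate the networks are. The second way is to prove that the sampled and exact norms are equivalent. This has been done when the hidden layers are prescribed, on the torus in \cite{BDKW} and on the sphere in \cite{LMX}. The lack of such a discrete coercivity for Monte Carlo training in general is pointed out in \cite{Mak}. For trainable hidden layers, the closest result we know is by Grohs and Tr\"odler \cite{GT}. They show that $2m+1$ generic points give quasi-best uniform approximation by $\tanh$ networks with $m$ parameters, on compact sets of regular parameters, with an unquantified constant that depends on the set and on the points. Relative error bounds for a single neuron are proved in \cite{Gajjar}, and optimal recovery rates over smoothness classes in \cite{BDPS}.

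We work on the whole ball $|\Theta|\le R$ and assume no regularity of $f$ or $q_0$. The relevant quantity turns out to be
\begin{equation}\label{eq:S}
S(n,R)=\min\big\{\sqrt n\,R,\ R^{2d/(d+1)}\big\}.
\end{equation}
For the activation $\tanh$ and sufficiently smooth auxiliary functions, our results are as follows.
\begin{itemize}
\item Let $\Omega$ be a polytope or a planar Lipschitz domain, and draw the points from a fixed density graded towards $\partial\Omega$. If $N$ exceeds $\eta^{-2}S(n,R)$ times a power of $\log(2nR/\eps)$, then with high probability every minimizer of $\calL_N$ satisfies
\[
\calL(q_\Theta)\le(1+\eta)\min_{|\Theta'|\le R}\calL(q_{\Theta'})+C\eps
\]
(Theorem \ref{thm:cea}). The additive error $\eps$ costs only logarithms, and $N$ may be much smaller than the number of parameters. On any Lipschitz domain, the same holds for uniform points with $R^d$ in place of $S(n,R)$.
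\item If $n\to\infty$ at most polynomially in $N$ and $R=N^\alpha$, the method converges almost surely for every $f\in L^2(\Omega)$, with no approximability hypothesis, provided that
\[
0<\alpha<\frac1{\min\{d,4\}}\quad\text{(uniform points)},\qquad 0<\alpha<\frac{d+1}{2d}\quad\text{(graded points, as above)}
\]
(Theorem \ref{thm:conv}).
\item Both exponents are sharp, already on the cube (Theorem \ref{thm:fail}). Moreover, no adaptive randomized algorithm is quasi-optimal with fewer than $cS(n,R)$ values of $f$, nor, on the cube, with fewer than $cR^d$ uniformly distributed ones (Theorem \ref{thm:lower}).
\end{itemize}

The proofs use several known ideas. The passage from a norm equivalence to quasi-optimality is standard in weighted least squares \cite{CM}, also on nonlinear classes \cite{EST}, and densities concentrated near the boundary are familiar from \cite{RW}. Our concentration tool is the compressive sensing inequality of \cite{BDJR}, whose framework is also used in \cite{BDKW}. It is classical that a ridge function has its spectrum on a line. Lower bounds by hidden bumps go back to Bakhvalov, and were developed for networks in \cite{BGV,GT2}. What we add is a local sparse Fourier expansion, valid up to the boundary, for all networks in the parameter ball, and a family of anisotropic bumps that matches its sparsity.

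\subsection*{Organization of the paper}
Section \ref{sec:method} specifies the networks and the sampling densities. Section \ref{sec:analysis} proves quasi-optimality and convergence, and Section \ref{sec:sharp} proves the matching lower bounds. Section \ref{sec:general} extends quasi-optimality to other residual methods, and Section \ref{sec:end} discusses the limits of the results.

\section{Description of the method}\label{sec:method}

Constants $c,C>0$ may depend on $d$, the domain and its boundary partition, the coefficients, the activation, the auxiliary functions and the sampling density. They never depend on $f,n,R,N,\eps,\eta$ or $\delta$. We fix Borel representatives of $f$ and $\mathbf C$, the latter bounded everywhere.

\subsection{Networks and boundary conditions}
Let $\sigma\in C^1(\R)$ be bounded, Lipschitz and nonconstant. We set
\[
v_\Theta(x)=\sum_{j=1}^{n}b_j\sigma(a_j\cdot x+c_j),\qquad \psi_\Theta(x)=\sum_{j=n+1}^{2n}b_j\sigma(a_j\cdot x+c_j),
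\]
with $b_j\in\R$ in the first sum and $b_j\in\R^d$ in the second. The vector $\Theta\in\R^m$, $m=3n(d+1)$, collects all parameters. The boundary conditions are built into the trial functions
\[
q_\Theta=(d_Dv_\Theta,\ M\psi_\Theta)=Q\,(v_\Theta,\psi_\Theta),\qquad Q=\operatorname{diag}(d_D,M).
\]
We assume that $Q$ is $C^1$ near $\overline\Omega$ and that the zero set of $d_D$ in $\overline\Omega$ is $\overline\Gamma_D$. The matrix $M$ is invertible on $\overline\Omega\setminus\overline\Gamma_N$ and satisfies $\nu^TM=0$ a.e.\ on $\Gamma_N$. Then $q_\Theta\in\calA$. The choice made in \cite{BB} is $M=I-\mathbf n\mathbf n^T/(1+d_N)$, where $\mathbf n$ is a unit field extending $\nu$ and $d_N\ge0$ vanishes exactly on $\overline\Gamma_N$. The choice $M=d_NI$ is also admissible.

For $R\ge1$ we write
\[
\calB=\calB(n,R)=\{\Theta\in\R^m:|\Theta|\le R\},\qquad \calD=\{q_\Theta-q_{\Theta'}:\Theta,\Theta'\in\calB\}.
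\]

\subsection{Sampling of the loss}
Let $x_1,x_2,\dots$ be independent points with density $\rho$ on $\Omega$. We define
\[
\langle g,g'\rangle_N=\frac1N\sum_{k=1}^N\frac{g(x_k)\cdot\overline{g'(x_k)}}{\rho(x_k)},\qquad \|g\|_N^2=\langle g,g\rangle_N,\qquad\calL_N(q)=\|Tq+(0,f)\|_N^2 .
\]
The optimization error of $\Theta\in\calB$ is
\[
\Delta_N(\Theta)=\calL_N(q_\Theta)-\min_{\Theta'\in\calB}\calL_N(q_{\Theta'}).
\]

The function $\omega(s)=1/(s\log^2(e^2/s))$ is decreasing and integrable on $(0,1]$. We consider three densities, and attach a number $K=K(n,R)$ to each.
\begin{itemize}
\item[(U)] \emph{Uniform sampling}, as in \cite{BB}: $\rho=1/|\Omega|$ and $K=R^d$.
\item[(G)] \emph{Graded sampling}: $\rho(x)$ is proportional to $\omega(\min\{1,\dist(x,\partial\Omega)\})$. Here $K=S(n,R)$ if $d=2$, and $K=R^{d-1}$ if $d\ge3$.
\item[(P)] \emph{Graded sampling on a polytope}: $\overline\Omega$ is a finite union of sets $\Phi_i([-1,1]^d)$, with $\Phi_i$ affine and invertible, and $\rho$ is proportional to $\sum_i\varpi\circ\Phi_i^{-1}$. Here $\varpi(y)=\prod_l\omega(1-|y_l|)$ on $(-1,1)^d$, $\varpi=0$ elsewhere, and $K=S(n,R)$.
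\end{itemize}
Case (P) includes every finite union of nondegenerate simplices. Indeed, barycentric coordinates show that each point of a simplex has a relative neighborhood that is a parallelepiped, and a simplex is compact. In all cases $\rho$ is independent of $n,R,N,f$, and $\rho\ge c$ a.e. Hence $\|g\|_N\le C\sup_\Omega|g|$.

\subsection{A measure of smoothness}
An \emph{exponential sum} is a finite sum $\sum_\xi g_\xi e^{i\xi\cdot x}$ with real frequencies $\xi$. We call $\sum_\xi|g_\xi|$ its \emph{mass}. With $D=1+\sup_\Omega|x|$, all arguments of $\sigma$ lie in $[-DR,DR]$ when $x\in\Omega$ and $\Theta\in\calB$.

\begin{definition}[bandwidth]\label{def:band}
Given $0<\eps\le1$, let $\tau=\eps/(nR^2)$. The bandwidth $\Lambda=\Lambda(n,R,\eps)$ is the least integer $\Lambda\ge\max\{2,\log(nR/\eps)\}$ for which there are exponential sums $\tilde\sigma$ and $\tilde Q$, with frequencies of modulus at most $\Lambda$ and mass at most $e^\Lambda$, such that
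\[
\|\sigma-\tilde\sigma\|_{W^{1,\infty}(-DR,DR)}\le\tau,\qquad \|Q-\tilde Q\|_{W^{1,\infty}(\Omega)}\le\tau .
\]
\end{definition}

We call a function $g$ \emph{Gevrey} if $\sup|\partial^\alpha g|\le C^{|\alpha|+1}(\alpha!)^2$ for all $\alpha$. By Cauchy's estimates, $\tanh$, $\arctan$ and the logistic function are Gevrey on $\R$. Every closed set is the zero set of a nonnegative Gevrey function, so an admissible Gevrey $Q$ always exists. We fix a Gevrey cutoff $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

\begin{lemma}[size of the bandwidth]\label{lem:band}
The bandwidth is always finite. If $\sigma$ is smooth with bounded derivatives and $Q$ is smooth near $\overline\Omega$, then $\Lambda\le C_\theta(nR/\eps)^\theta$ for every $\theta>0$. If $\sigma$ is Gevrey and $Q$ is Gevrey near $\overline\Omega$, then $\Lambda\le C\log^2(2nR/\eps)$.
\end{lemma}

\begin{proof}
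Expand $\chi(s/(DR))\sigma(s)$ in a Fourier series of period $2\pi DR$. Its Fej\'er means converge in $C^1$, which gives the first claim. In the other two cases, integration by parts bounds the coefficient of frequency $\lambda\in\mathbb Z/(DR)$ by $C_j(1+|\lambda|)^{-j}$ for every $j$, respectively by $Ce^{-c\sqrt{|\lambda|}}$, uniformly in $R\ge1$. The truncation to $|\lambda|\le\Lambda$ then has mass at most $CR$. Its $W^{1,\infty}$ error is at most $C_jR\Lambda^{2-j}$, respectively $CRe^{-c\sqrt\Lambda}$. The same argument applies to $Q$, after multiplication by a Gevrey cutoff equal to $1$ on $\overline\Omega$.
\end{proof}

\section{Analysis of the method}\label{sec:analysis}

We first remove the approximability hypothesis. We then show that differences of networks have sparse Fourier expansions on suitable boxes. This lets us transfer the ellipticity \eqref{eq:elliptic} to the sampled norm, and the main theorems follow.

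\subsection{Approximation properties of the networks}

\begin{lemma}[density]\label{lem:dense}
The functions $q_\Theta$, with $n$ and $\Theta$ arbitrary, are dense in $(\calA,\|\cdot\|_X)$.
\end{lemma}

\begin{proof}
Smooth functions vanishing near $\overline\Gamma_D$ are dense in $H^1_D$, because the interface is Lipschitz \cite{BPS}. For $H_N$ we recall the classical duality argument. Let $\phi\in H_N$ be $H(\Div)$-orthogonal to all smooth fields $\zeta$ that vanish near $\overline\Gamma_N$. Fields with compact support in $\Omega$ show that $w=\Div\phi$ lies in $H^1(\Omega)$ and $\nabla w=\phi$. The remaining fields give $\int_{\partial\Omega}w\,\zeta\cdot\nu=0$, so $w\in H^1_D$. By the definition of $H_N$, we get $\|\Div\phi\|^2+\|\phi\|^2=\int_\Omega(w\Div\phi+\phi\cdot\nabla w)=0$.

It thus suffices to approximate a smooth pair $(u,\phi)$ whose components vanish near $\overline\Gamma_D$ and $\overline\Gamma_N$, respectively. Then $u/d_D$ and $M^{-1}\phi$, extended by zero, are $C^1$ near $\overline\Omega$. Shallow networks with a bounded nonconstant $C^1$ activation approximate any $C^1$ function, together with its gradient, uniformly on compact sets \cite[Theorem 3]{Hornik}. Multiplication by $Q$ concludes the proof.
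\end{proof}

By adding neurons with zero parameters, any given network is represented in $\calB(n,R)$ for all large $n$ and $R$.

\subsection{Local sparsity}
Throughout this subsection we fix $h\in\calD$. We have $h=Qy$ with $y=\sum_{j=1}^{4n}b_j\sigma(a_j\cdot x+c_j)$, where now $b_j\in\R^{1+d}$, and
\begin{equation}\label{eq:budget}
|(a_j,c_j)|\le R,\qquad\sum_j|a_j|^2\le2R^2,\qquad\sum_j|b_j|^2\le2R^2 .
\end{equation}
We shall also use that $nR^2\le\eps e^{2\Lambda}$, by Definition \ref{def:band}.

\begin{lemma}[spectrum of a network]\label{lem:spec}
There is an exponential sum $g$ of mass at most $C\eps e^{5\Lambda}$ such that $|Jh-g|\le C\eps$ in $\Omega$. Its frequencies have the form $\lambda a_j+\xi$, with $|\lambda|\le\Lambda$ and $|\xi|\le\Lambda$.
\end{lemma}

\begin{proof}
Let $\tilde y$ be $y$ with $\sigma$ replaced by $\tilde\sigma$, and let $g=J(\tilde Q\tilde y)$. Its frequencies have the stated form. By \eqref{eq:budget}, $\sum_j|b_j|(1+|a_j|)\le5nR^2$. In $W^{1,\infty}(\Omega)$, the norms of $y$, $y-\tilde y$ and $\tilde Q$ are therefore at most $CnR^2$, $C\eps$ and $C$. The identity $h-\tilde Q\tilde y=(Q-\tilde Q)y+\tilde Q(y-\tilde y)$ gives the error bound. The mass of $g$ is at most $C\Lambda e^{2\Lambda}nR^2\le C\eps e^{5\Lambda}$.
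\end{proof}

We need to control $g$ slightly outside $\Omega$. Choose $\ell_0\in(0,1/4]$ so that every point of $\Omega$ is the vertex of a convex spherical sector in $\overline\Omega$, of radius $\ell_0$ and fixed aperture. We set
\[
\ell=\frac{\ell_0}{\Lambda R},\qquad t=\frac{\ell}{\Lambda^2},\qquad\Omega_t=\{x\in\R^d:\dist(x,\Omega)<t\},
\]
and note that $\log(1/t)\le C\Lambda$.

\begin{lemma}[extension across the boundary]\label{lem:ext}
It holds that $\int_{\Omega_t}|g|^2\le C\Lambda^{2d}(\|h\|_X^2+\eps^2)$.
\end{lemma}

\begin{proof}
Given $z\in\Omega_t$, pick $x\in\Omega$ with $|x-z|<t$, and a sector $V\subset\overline\Omega$ with vertex $x$ and radius $\ell$. Let $p$ be the Taylor polynomial of $g$ at $x$ of degree $8\Lambda$. The frequencies of $g$ have modulus at most $2\Lambda R\le1/(2\ell)$. Hence $|g-p|\le C\eps e^{5\Lambda}2^{-8\Lambda}\le C\eps$ on $\overline{B(x,\ell)}$.

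Markov's inequality on a convex body $V$ states that real polynomials of degree at most $k$ satisfy $\sup_V|\nabla p|\le4k^2\operatorname{width}(V)^{-1}\sup_V|p|$ \cite{Wil}. Applied componentwise, it shows that each differentiation of $p$ costs a factor at most $C/t$. This has two consequences. First, the Taylor expansion of $p$ at $x$ gives $|p(z)|\le C\sup_V|p|$. Second, $|p|\ge\frac12\sup_V|p|$ at the points of $V$ within distance $ct$ of a maximum point, and by convexity these form a set of measure at least $ct^d$. Thus $|p(z)|^2\le Ct^{-d}\int_V|p|^2$, and so
\[
|g(z)|^2\le Ct^{-d}\int_{\Omega\cap B(z,2\ell)}\big(|Jh|^2+\eps^2\big)+C\eps^2 .
\]
We integrate over $z\in\Omega_t$ and use Fubini's theorem and $(\ell/t)^d=\Lambda^{2d}$.
\end{proof}

A \emph{box} is a set $P=\Phi([-1,1]^d)$, where $\Phi(y)=x_P+Gy$ and $G$ is invertible. We write $2P=\Phi([-2,2]^d)$. The next lemma is the origin of the quantity \eqref{eq:S}.

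\begin{lemma}[sparse expansion on a box]\label{lem:sparse}
Let $P$ be a box with $2P\subset\Omega_t$. There are coefficients $z_k\in\mathbb C^{2d+2}$, indexed by $k\in\mathbb Z^d$ with $|k|\le C\Lambda^2R$, such that
\[
\Big|Jh(x)-\sum_kz_ke^{ik\cdot\Phi^{-1}(x)}\Big|\le C\eps\quad\text{on }P\cap\Omega,\qquad |P|\sum_k|z_k|^2\le C\int_{2P}|g|^2 .
\]
The total number of their nonzero entries is at most $s_P:=C\Lambda^{2d}S(n,1+R\diam P)$.
\end{lemma}

\begin{proof}
Let $\chi_d(y)=\prod_l\chi(y_l)$, so that $|\hat\chi_d(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}$. Writing $g=\sum_\xi g_\xi e^{i\xi\cdot x}$, the Fourier coefficients of $\chi_d\cdot(g\circ\Phi)$ on $(-\pi,\pi)^d$ are
\[
z_k=(2\pi)^{-d}\sum_\xi g_\xi e^{i\xi\cdot x_P}\hat\chi_d(k-G^T\xi).
\]
Parseval's identity gives the second inequality. We replace $z_k$ by zero whenever $k$ is farther than $C_1\Lambda^2$ from all the points $G^T\xi$. For $C_1$ large, the moduli of the discarded coefficients add up to at most $e^{-5\Lambda}$ times the mass of $g$. This gives the first inequality.

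Put $a_j'=G^Ta_j$ and $R'=1+R\diam P$. Since $\|G\|\le\diam P\le C$, we have $\sum_j|a_j'|^2\le2R'^2$, and each remaining $k$ lies within $C\Lambda^2$ of a segment $[-\Lambda,\Lambda]a_j'$. Let $W\ge1$. All segments with $|a_j'|\le W$ together account for at most $C\Lambda^{2d}W^d$ lattice points. Any other segment accounts for at most $C\Lambda^{2d}|a_j'|$. The number of remaining $k$ is therefore at most
\[
C\Lambda^{2d}\Big(W^d+\sum_{|a_j'|>W}|a_j'|\Big)\le C\Lambda^{2d}\Big(W^d+\min\Big\{\sqrt n\,R',\frac{R'^2}W\Big\}\Big).
\]
The choices $W=1$ and $W=R'^{\,2/(d+1)}$ give the two terms of $S(n,R')$.
\end{proof}

\begin{lemma}[covering by boxes]\label{lem:cover}
In each of the cases (U), (G) and (P), there is a family $\calP$ of at most $e^{C\Lambda}$ boxes, independent of $h$, that covers $\Omega$ and satisfies $2P\subset\Omega_t$ and $\sum_P\mathbf 1_{2P}\le C\Lambda^d$. Moreover, there are numbers $w_P>0$ with $\rho\ge w_P$ a.e.\ on $P\cap\Omega$ and
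\begin{equation}\label{eq:ratio}
\frac{S(n,1+R\diam P)}{w_P|P|}\le CK\Lambda^{3d}.
\end{equation}
\end{lemma}

\begin{proof}
(U) Take the cubes of diameter $t/2$ in a regular grid that meet $\Omega$. The left side of \eqref{eq:ratio} is at most $Ct^{-d}\le CR^d\Lambda^{3d}$.

(G) For $s=t,2t,4t,\dots$, take the grid cubes of diameter $s/2$ that meet
\[
\{x\in\Omega:\ s\le\dist(x,\partial\Omega)+t<2s\}.
\]
For $x$ in this set we have $B(x,s)\subset\Omega_t$, whence $2P\subset\Omega_t$. At most $C\Lambda$ values of $s$ occur, and $s\le C$. For each of them there are at most $Ct^{-d}$ cubes, whose doubles have bounded overlap. Points of $P\cap\Omega$ are within $3s$ of $\partial\Omega$, so we can take $w_P=c/(s\Lambda^2)$. The left side of \eqref{eq:ratio} is then at most $C\Lambda^2s^{1-d}S(n,1+Rs)$.

If $s\le1/R$, this is at most $C\Lambda^2t^{1-d}\le CR^{d-1}\Lambda^{3d}$, and $R^{d-1}\le K$. If $s>1/R$ and $d=2$, we use $S(n,2Rs)\le Cs\,S(n,R)$. If $s>1/R$ and $d\ge3$, we use $s^{1-d}S(n,2Rs)\le4R^2s^{3-d}\le4R^{d-1}$.

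(P) Divide $[-1,1]$ at the points $\pm(1-2^{-j})$, $0\le j\le j_0$, where $2^{-j_0}$ is comparable to a small multiple of $t$. On each resulting interval $I$ we have $1-|y|\le2|I|\le1$, so that $|I|\,\omega(1-|y|)\ge c\Lambda^{-2}$. The double of $I$ lies in $[-1-2^{-j_0},1+2^{-j_0}]$. Take the images under the maps $\Phi_i$ of all products of $d$ such intervals. This gives at most $C\Lambda^d$ boxes, with $2P\subset\Omega_t$ and $w_P|P|\ge c\Lambda^{-2d}$. Finally, $S(n,1+R\diam P)\le CS(n,R)$.
\end{proof}

\subsection{Ellipticity of the sampled functional}
We use two results from probability. The first is \cite[Theorem 1.1]{BDJR}, in a rescaled form.

\begin{theorem}[concentration on $\ell^1$ balls]\label{thm:BDJR}
There are absolute constants $\gamma_0,C>0$ with the following property. Let $Y_1,\dots,Y_N$ be independent copies of a random vector $Y\in\mathbb C^p$ with $|Y|_\infty\le b$. Let $s\ge2$, $\calT\subset\{z:b|z|_1\le\sqrt s\}$ and $0<\gamma<\gamma_0$. If $N\ge C\gamma^{-2}s\log(ep)\log^2(s/\gamma)$, then with probability at least $1-2e^{-\gamma^2N/s}$,
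\[
\sup_{z\in\calT}\Big|\frac1N\sum_{k=1}^N|z\cdot Y_k|^2-\E|z\cdot Y|^2\Big|\le C\gamma\Big(1+\sup_{z\in\calT}\E|z\cdot Y|^2\Big).
\]
\end{theorem}

The second is Nemirovski's inequality \cite{DGVW}: independent copies of a square integrable random vector $Y\in\mathbb C^p$ satisfy
\begin{equation}\label{eq:nem}
\E\Big|\frac1N\sum_{k=1}^NY_k-\E Y\Big|_\infty^2\le\frac{C\log(2p)}N\,\E|Y|_\infty^2 .
\end{equation}

\begin{lemma}[relative quadrature error]\label{lem:rip}
Let $0<\eps\le\eta\le1$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] If $N\ge C\eta^{-2}K\Lambda^{13d}\log(2/\delta)$, then with probability at least $1-\delta$,
\[
\big|\|Th\|_N^2-\|Th\|^2\big|\le\frac\eta{32}\|Th\|^2+C\eps\qquad\text{for all }h\in\calD .
\]
\item[(ii)] If $r\in L^2(\Omega;\R^{d+1})$ is deterministic and $N\ge C\eta^{-2}\delta^{-1}K\Lambda^{13d}$, then with probability at least $1-\delta$,
\[
\big|\langle Th,r\rangle_N-\langle Th,r\rangle\big|\le\frac\eta{32}\big(\|Th\|^2+\|r\|^2\big)+C\eps\qquad\text{for all }h\in\calD .
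\]
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $\Omega$ into Borel sets $E_P\subset P$, $P\in\calP$. For each $P$, with affine map $\Phi$, consider the functions
\[
\varphi^P_{\iota}(x)=\mathbf 1_{E_P}(x)\,e^{ik\cdot\Phi^{-1}(x)}\,\mathbf C(x)e_l,\qquad\iota=(k,l),\quad|k|\le C\Lambda^2R,\quad1\le l\le2d+2 .
\]
They are uniformly bounded and independent of $h$, and there are at most $e^{C\Lambda}$ of them. Given $h\in\calD$, let $z^P$ be the coefficient vector from Lemma \ref{lem:sparse}, and set $p=\sum_P\sum_\iota z^P_\iota\varphi^P_\iota$. Lemmas \ref{lem:ext}--\ref{lem:cover} and \eqref{eq:elliptic} give
\begin{gather}
\sup_\Omega|Th-p|\le C\eps,\qquad|z^P|_1\le\sqrt{s_P}\,|z^P|_2,\qquad\frac{s_P}{w_P|P|}\le CK\Lambda^{5d},\label{eq:facts}\\
\sum_P|P|\,|z^P|_2^2\le C\Lambda^{3d}\big(\|Th\|^2+\eps^2\big).\label{eq:energy}
\end{gather}

(i) Fix $P$ and one of the $d+1$ components. Let $Y_\iota$ be that component of $(|P|\rho(x))^{-1/2}\varphi^P_\iota(x)$, where $x$ has density $\rho$. Then $|Y|_\infty^2\le C/(w_P|P|)$. Parseval's identity on $(-\pi,\pi)^d$ gives $\E|z\cdot Y|^2\le C|z|_2^2$. By \eqref{eq:facts}, we can apply Theorem \ref{thm:BDJR} with
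\[
\calT=\{z:|z|_2\le1,\ |z|_1\le\sqrt{s_P}\},\qquad s=CK\Lambda^{5d},\qquad\gamma=c\eta\Lambda^{-3d}.
\]
Since $K\le R^d$ and $\eta\ge\eps$, we have $\log(s/\gamma)\le C\Lambda$. The theorem thus requires $N\ge C\eta^{-2}K\Lambda^{11d+3}$, which holds because $d\ge2$. The failure probability, summed over boxes and components, is at most $\exp(C\Lambda-\gamma^2N/s)\le\delta$.

Outside the failure event, homogeneity, the disjointness of the sets $E_P$ and \eqref{eq:energy} give, for all $h\in\calD$,
\[
\big|\|p\|_N^2-\|p\|^2\big|\le C\gamma\sum_P|P|\,|z^P|_2^2\le\frac\eta{64}\big(\|Th\|^2+\eps^2\big).
\]
In particular, $\|p\|$ and $\|p\|_N$ are at most $C(\|Th\|+\eps)$. Replacing $p$ by $Th$ in the two squared norms therefore costs at most $C\eps(\|Th\|+\eps)\le\frac\eta{64}\|Th\|^2+C\eps^2/\eta$. Since $\eps^2/\eta\le\eps$, this proves (i).

(ii) Let $U_P=\max_\iota|\langle\varphi^P_\iota,r\rangle_N-\langle\varphi^P_\iota,r\rangle|$ and $U^2=\sum_Ps_PU_P^2/|P|$. These random variables do not depend on $h$. By \eqref{eq:nem} and \eqref{eq:facts},
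\[
\E U_P^2\le\frac{C\Lambda}{Nw_P}\int_{E_P}|r|^2,\qquad\text{and hence}\qquad\E U^2\le\frac{CK\Lambda^{5d+1}}N\|r\|^2 .
\]
By Markov's inequality, $\Lambda^{3d/2}U\le c\eta\|r\|$ with probability at least $1-\delta/2$. On this event, the Cauchy--Schwarz inequality and \eqref{eq:energy} yield
\[
\big|\langle p,r\rangle_N-\langle p,r\rangle\big|\le\sum_P\sqrt{s_P}\,|z^P|_2U_P\le U\Big(\sum_P|P|\,|z^P|_2^2\Big)^{1/2}\le\frac\eta{64}(\|Th\|+\eps)\|r\| .
\]
The average $N^{-1}\sum_k|r(x_k)|/\rho(x_k)$ has mean at most $C\|r\|$ and variance at most $C\|r\|^2/N$. Since $N\ge1/\delta$, it is at most $C\|r\|$ with probability at least $1-\delta/2$. Replacing $p$ by $Th$ in the two inner products then costs at most $C\eps\|r\|\le\frac\eta{64}\|r\|^2+C\eps$, and (ii) follows.
\end{proof}

For convergence alone, a cruder estimate is better when $K>R^4$. It uses only the amplitude of the networks, and is a variant of the known optimistic rates for smooth losses \cite{SST}. Its cost in $1/\eps$ is polynomial.

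\begin{lemma}[amplitude estimate]\label{lem:amp}
Let $0<\eps\le1$ and $0<\delta<1$. If $N\ge C\eps^{-2}R^4\Lambda^3\log(2/\delta)$, then with probability at least $1-\delta$ we have $\|Th\|\le2\|Th\|_N+C\eps$ for all $h\in\calD$.
\end{lemma}

\begin{proof}
Fix an $e^{-5\Lambda}$-net, with at most $e^{C\Lambda}$ points, in the ball of radius $R$ of $\R^{d+1}$. Let $h'\in\calA$ be obtained from $h$ by moving each $(a_j,c_j)$ to a nearest net point $(a_j',c_j')$. Comparison with $\tilde\sigma$ shows that $|\sigma'(s)-\sigma'(s')|\le2\tau+e^{3\Lambda}|s-s'|$ on $[-DR,DR]$. Therefore
\[
\sup_\Omega|Th-Th'|\le CnR^2(\tau+e^{-2\Lambda})\le C\eps .
\]
For a suitable $b_0\in\R^{d+1}$ we can write
\[
h'=Qb_0+\sum_{a_j'\ne0}|a_j'|\,Qb_j\,\frac{\sigma(a_j'\cdot x+c_j')-\sigma(c_j')}{|a_j'|}.
\]
The quotients are uniformly bounded in $W^{1,\infty}(\Omega)$, and $\sum_j|a_j'||b_j|\le CR^2$. Since $b\mapsto\|Qb\|_X$ is a norm on $\R^{d+1}$, it follows that $|b_0|\le C(\|Th'\|+R^2)$.

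Consequently, if $\|Th'\|\ge\eps$, then $Th'/\|Th'\|$ is a combination of at most $e^{C\Lambda}$ fixed, uniformly bounded functions, with coefficients of $\ell^1$ norm at most $CR^2/\eps$. Let $\calT$ be the set of these coefficient vectors. We apply Theorem \ref{thm:BDJR} to each component of the functions divided by $\sqrt\rho$, with $s=CR^4/\eps^2$ and a small constant $\gamma$. The second moments are at most $1$, so with probability at least $1-\delta$ all such $h'$ satisfy $\|Th'\|_N\ge\frac12\|Th'\|$. Thus $\|Th'\|\le2\|Th'\|_N+\eps$ for every $h'$, which implies the claim.
\end{proof}

\subsection{Quasi-optimality and convergence of the method}
We can now compare the sampled method with the exactly integrated one. The estimate applies to every parameter vector, whether or not it is a minimizer.

\begin{theorem}[quasi-optimality]\label{thm:cea}
Let $\rho$ and $K$ be as in (U), (G) or (P). Let $f\in L^2(\Omega)$, $n\ge1$, $R\ge1$, $0<\eps\le\eta\le1$ and $0<\delta<1$. If
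\[
N\ge C\eta^{-2}\delta^{-1}K(n,R)\,\Lambda(n,R,\eps)^{13d},
\]
then with probability at least $1-\delta$ every $\Theta\in\calB$ satisfies
\begin{align}
\calL(q_\Theta)&\le(1+\eta)\Big(\min_{\Theta'\in\calB}\calL(q_{\Theta'})+\Delta_N(\Theta)\Big)+C\eps,\label{eq:cea1}\\
\|q_\Theta-q_0\|_X^2&\le C\Big(\min_{\Theta'\in\calB}\|q_{\Theta'}-q_0\|_X^2+\Delta_N(\Theta)+\eps\Big).\label{eq:cea2}
\end{align}
If $\sigma$ and $Q$ are Gevrey, it suffices that $N\ge C\eta^{-2}\delta^{-1}K\log^{26d}(2nR/\eps)$.
\end{theorem}

\begin{proof}
By compactness, some $q^*=q_{\Theta^*}$ minimizes $\calL$ over $\calB$. Let $r=Tq^*+(0,f)$. We work on the event where both parts of Lemma \ref{lem:rip} hold, each with $\delta/2$. For $h=q_\Theta-q^*$ we have
\[
\calL(q_\Theta)-\calL(q^*)=\|Th\|^2+2\langle Th,r\rangle,\qquad\|Th\|_N^2+2\langle Th,r\rangle_N=\calL_N(q_\Theta)-\calL_N(q^*)\le\Delta_N(\Theta).
\]
Moreover $\|r\|^2\le\calL(q_\Theta)$, and so $\|Th\|^2\le4\calL(q_\Theta)$. Hence
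\[
\calL(q_\Theta)-\calL(q^*)\le\Delta_N(\Theta)+\frac\eta{32}\big(3\|Th\|^2+2\|r\|^2\big)+C\eps\le\Delta_N(\Theta)+\frac\eta2\calL(q_\Theta)+C\eps .
\]
Since $(1-\eta/2)^{-1}\le1+\eta$, we obtain \eqref{eq:cea1}. Then \eqref{eq:cea2} follows from \eqref{eq:elliptic}, and the last assertion from Lemma \ref{lem:band}.
\end{proof}

\begin{theorem}[convergence in the joint limit]\label{thm:conv}
Let $\rho$ and $K$ be as in (U), (G) or (P), and let $f\in L^2(\Omega)$. Suppose that $n_N\to\infty$, $R_N\to\infty$ and, for every fixed $\eps\in(0,1]$,
\begin{equation}\label{eq:growth}
\min\{K(n_N,R_N),R_N^4\}\ \Lambda(n_N,R_N,\eps)^{13d}\ \frac{\log N}N\longrightarrow0 .
\end{equation}
Then, almost surely, every sequence $\Theta_N\in\calB(n_N,R_N)$ with $\Delta_N(\Theta_N)\to0$ satisfies $\|q_{\Theta_N}-q_0\|_X\to0$.
\end{theorem}

\begin{proof}
Fix $\eps\in\{1,\frac12,\frac13,\dots\}$. By Lemma \ref{lem:dense} there is a network $q^\eps$ with $\calL(q^\eps)\le\eps$, and it is admissible for all large $N$. For each large $N$, condition \eqref{eq:growth} allows us to apply either Lemma \ref{lem:rip}(i) with $\eta=1$ or Lemma \ref{lem:amp}, taking $\delta=N^{-2}$. By the Borel--Cantelli lemma, almost surely and for all large $N$,
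\[
\|Th\|^2\le C\big(\|Th\|_N^2+\eps\big)\qquad\text{for all }h\in\calD .
\]
For $h=q_{\Theta_N}-q^\eps$ we have
\[
\|Th\|_N^2\le2\calL_N(q_{\Theta_N})+2\calL_N(q^\eps)\le4\calL_N(q^\eps)+2\Delta_N(\Theta_N).
\]
By the strong law of large numbers, $\calL_N(q^\eps)\to\calL(q^\eps)$ almost surely. With \eqref{eq:elliptic}, this gives $\limsup_N\|q_{\Theta_N}-q_0\|_X^2\le C\eps$, outside a null set that does not depend on the sequence. It remains to let $\eps\to0$ through countably many values.
\end{proof}

\begin{remark}[admissible radii]
Suppose that $\sigma$ is smooth with bounded derivatives, $Q$ is smooth, $n_N$ grows at most polynomially, and $R_N=N^\alpha$ with $\alpha>0$. By Lemma \ref{lem:band}, condition \eqref{eq:growth} holds in case (U) when $\alpha<1/\min\{d,4\}$. It holds in case (P), and in case (G) with $d=2$, when $\alpha<(d+1)/(2d)$. If instead we keep $\eps$ fixed, and fix $n,R$ so that $q^\eps$ is admissible, the proof above gives the conclusion of \cite[Theorem 3.3]{BB} without its approximability hypothesis.
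\end{remark}

\section{Sharpness of the thresholds}\label{sec:sharp}

In this section $\Gamma_N=\emptyset$ and $M=I$, so that $T(0,\psi)=(\psi,\Div\psi)$. We assume that $\sigma'\in L^2(\R)$, which holds in particular if $\sigma$ is monotone. We construct fluxes whose residual is concentrated on a set that the sample is likely to miss. They are quantitative, $d$-dimensional counterparts of the example in \cite[Remark 4]{BB}.

\begin{definition}[hidden flux]
A field $\psi$ is $\gamma$-hidden in a set $V$ if
\[
\|\Div\psi\|=1\qquad\text{and}\qquad\|\psi\|^2+\|\Div\psi\|_{L^2(\Omega\setminus V)}^2\le\gamma^2 .
\]
\end{definition}

We fix a closed cube $\Omega_0\subset\Omega$.

\begin{lemma}[hidden fluxes in the interior]\label{lem:hidden}
Let $0<\gamma<1$, $n\ge1$ and $R\ge C_\gamma$. There is a box $V$ centered at the origin, with $|V|\le C_\gamma/S(n,R)$, with the following property. For every $z\in\Omega_0$ there is $\Theta\in\calB(n,R)$ such that $q_\Theta=(0,\psi_z)$ and $\psi_z$ is $\gamma$-hidden in $z+V$.
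\end{lemma}

\begin{proof}
We move the origin to $z$, which changes each bias by at most $C|a_j|$. Then $[-b_0,b_0]^d\subset\Omega\subset[-b,b]^d$, with $b_0$ and $b$ independent of $z$. Let
\[
\vartheta(s)=\sum_{i=0}^d(-1)^i\binom di\sigma(s+s_0+i).
\]
Both $\vartheta$ and $\vartheta'$ belong to $L^2(\R)$, and $|\widehat{\vartheta'}(\lambda)|=|e^{i\lambda}-1|^d|\widehat{\sigma'}(\lambda)|$. Thus $\vartheta'\not\equiv0$, and we choose $s_0$ so that $\vartheta'(0)\ne0$. The same formula shows that
\[
\mu(\lambda):=|\widehat{\vartheta'}(\lambda)|^2(1+1/|\lambda|)^{d-1}\qquad\text{satisfies}\qquad\int_\R\mu(\lambda)(1+\lambda^{-2})\,d\lambda<\infty .
\]
Write $x=(x_1,x')$. For integers $H,k\ge1$ and a real number $W\ge k$, set
\[
\Psi(x)=\frac1{W(Hk)^{d-1}}\sum_{j\in\{0,\dots,Hk-1\}^{d-1}}\vartheta\Big(Wx_1+\frac{j\cdot x'}H\Big),\qquad F=\partial_1\Psi,\qquad\upsilon=\frac1{Wk^{d-1}} .
\]
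Constants without a subscript are independent of $H$, $k$ and $W$.

We first estimate the norms of $F$ and $\Psi$. Since $|j\cdot x'|/H\le dk|x'|_\infty$, we have $|F|\ge|\vartheta'(0)|/2$ when $|x_1|\le c/W$ and $|x'|_\infty\le c/k$. Hence $\|F\|^2\ge c\upsilon$. With $G(s)=(Hk)^{-1}\sum_{j=0}^{Hk-1}e^{ijs/H}$, Plancherel's identity gives
\begin{equation}\label{eq:planch}
\int_\R|F(x)|^2dx_1=\frac1{2\pi W}\int_\R|\widehat{\vartheta'}(\lambda)|^2\prod_{l=2}^d|G(\lambda x_l)|^2\,d\lambda .
\end{equation}
The same formula holds for $\Psi$, with an extra factor $(W\lambda)^{-2}$. The function $|G|^2$ has period $2\pi H$, and its integral over a period is $2\pi/k$. Therefore
\begin{equation}\label{eq:G}
\int_{-b}^b|G(\lambda s)|^2ds\le\frac Ck\Big(1+\frac1{|\lambda|}\Big),
\end{equation}
and it follows that $\|\Psi\|^2\le C\upsilon W^{-2}$.

We next show that $F$ is concentrated. If $|\lambda|\le H/b$ and $|s|\le b$, summing the geometric series gives $|G(\lambda s)|\le\pi/(k|\lambda s|)$. For such $\lambda$, the part of the integral \eqref{eq:G} with $|s|>H/k$ is at most $C/(kH\lambda^2)$. By \eqref{eq:planch},
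\[
\int_{\Omega\cap\{|x'|_\infty>H/k\}}|F|^2\le C\upsilon\Big(\frac1H\int_\R\frac{\mu(\lambda)}{\lambda^2}\,d\lambda+\int_{|\lambda|>H/b}\mu(\lambda)\,d\lambda\Big).
\]
We fix $H=H(\gamma)$ so that this is at most $\gamma^2\|F\|^2/3$. If $|x'|_\infty\le H/k$, then $F(x)$ is an average of values $\vartheta'(Wx_1+s)$ with $|s|\le dH$. For $H_1>dH$, Jensen's inequality gives
\[
\int_{\{|x'|_\infty\le H/k,\ |x_1|>H_1/W\}}|F|^2\le(2H)^{d-1}\upsilon\int_{|s|>H_1-dH}|\vartheta'(s)|^2ds .
\]
We fix $H_1=H_1(\gamma)$ so that this too is at most $\gamma^2\|F\|^2/3$. Then, for $W\ge C_\gamma$, the field $\psi=\Psi e_1/\|F\|$ is $\gamma$-hidden in
\[
V=[-H_1/W,H_1/W]\times[-H/k,H/k]^{d-1},\qquad|V|\le C_\gamma\upsilon .
\]

It remains to choose $k$ and $W$. The field $\psi$ has $(d+1)(Hk)^{d-1}$ neurons. Its inner weights and biases are at most $CW$, and its outer weights are at most $C\upsilon^{1/2}\le C$. Thus $|\Theta|\le R$ if we take $W=c_\gamma Rk^{-(d-1)/2}$.

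Suppose that $n\ge(d+1)H^{d-1}$. Let $k$ be the largest integer with $(d+1)(Hk)^{d-1}\le n$ and $k^{(d+1)/2}\le c_\gamma R$. For large $R$ we have $k\ge1$ and $W\ge(c_\gamma R)^{2/(d+1)}\ge k$, so $W$ is also large. Moreover,
\[
\upsilon^{-1}=c_\gamma Rk^{(d-1)/2}\ge c_\gamma'R\min\{\sqrt n,R^{(d-1)/(d+1)}\}=c_\gamma'S(n,R).
\]

If $n<(d+1)H^{d-1}$, then $S(n,R)\le C_\gamma R$ and one neuron is enough. Take $\Psi=W^{-1}\sigma(Wx_1+s_1)$, where $\sigma'(s_1)\neq0$ and $W=cR$, and take $V=[-H_1/W,H_1/W]\times[-b,b]^{d-1}$. Then $\|F\|^2\ge c/W$ and $\|\Psi\|^2\le C/W^2$. Also $\int_{\Omega\setminus V}|F|^2\le CW^{-1}\int_{|s|>H_1}|\sigma'(s+s_1)|^2ds$, and we conclude by choosing $H_1$ large.
\end{proof}

A corner of the domain hides a flux at a lower cost.

\begin{lemma}[hidden fluxes in a corner]\label{lem:corner}
Let $\Omega=(0,1)^d$, $\sigma=\tanh$, $\vartheta(s)=\tanh(s+1)-\tanh s$ and $0<\gamma<1$. For $W\ge C_\gamma$ there is $\mu$, comparable to $W^{d/2-1}$, such that
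\[
\psi^W(x)=\mu\,\vartheta\big(W(x_1+\dots+x_d)\big)e_1
\]
is $\gamma$-hidden in $[0,C_\gamma/W]^d$. If $n\ge R^2$ and $W=cR^{\min\{1,4/d\}}$, then $(0,\psi^W)$ is represented in $\calB(n,R)$.
\end{lemma}

\begin{proof}
The functions $\vartheta$ and $\vartheta'$ decay exponentially. The substitution $x\mapsto x/W$ shows that $\|\Div\psi^W\|^2$ is comparable to $\mu^2W^{2-d}$, which determines $\mu$. It also gives $\|\psi^W\|^2\le CW^{-2}$, and bounds the integral of $|\Div\psi^W|^2$ outside $[0,H/W]^d$ by $Ce^{-H}$. This proves the first claim.

For the second, repeat each of the two neurons $p=\lceil W^{d/2-2}\rceil$ times, with outer weights $\pm\mu/p$. Then $|\Theta|^2\le C(pW^2+\mu^2/p)\le C(W^2+W^{d/2})$. For $c$ small, this is at most $R^2$, and also $2p\le R^2\le n$.
\end{proof}

\begin{theorem}[failure of convergence]\label{thm:fail}
Let $n_N,R_N\to\infty$ and $f\in L^2(\Omega)$. Assume one of the following.
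\begin{enumerate}
\item[(i)] $\rho$ is any positive density and $S(n_N,R_N)/N\to\infty$.
\item[(ii)] $\Omega=(0,1)^d$, $\sigma=\tanh$, $\rho=1$, $n_N\ge R_N^2$ and $R_N^{\min\{d,4\}}/N\to\infty$.
\end{enumerate}
Then there are deterministic $\Theta_N\in\calB(n_N,R_N)$ such that $\calL_N(q_{\Theta_N})\to0$ in probability, while $\|q_{\Theta_N}-q_0\|_X\to1$. In particular, the conclusion of Theorem \ref{thm:conv} fails.
\end{theorem}

\begin{proof}
Let $\calB_N'=\calB(\lfloor n_N/2\rfloor,R_N/2)$. For fixed $\gamma$ and large $N$, there is a flux $\psi_N$, represented in $\calB_N'$, that is $\gamma$-hidden in a set $V_N$ with $N\int_{V_N\cap\Omega}\rho\to0$. In case (ii), this is Lemma \ref{lem:corner}. In case (i), we use Lemma \ref{lem:hidden} and note that the mean of $\int_{(z+V)\cap\Omega}\rho$ over $z\in\Omega_0$ is at most $|V|/|\Omega_0|$. By a diagonal argument, we may let $\gamma=\gamma_N\to0$.

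With probability tending to one, no sample point lies in $V_N$. In that case
\[
\|T(0,\psi_N)\|_N^2=\|(\psi_N,\mathbf 1_{\Omega\setminus V_N}\Div\psi_N)\|_N^2 ,
\]
and the right side has expectation at most $\gamma_N^2$. By Lemma \ref{lem:dense}, there are deterministic networks $q_N'\to q_0$ represented in $\calB_N'$, and $\E\calL_N(q_N')=\calL(q_N')\to0$. The sum $q_N'+(0,\psi_N)$ is represented in $\calB(n_N,R_N)$. It has the two stated properties, because $\|(0,\psi_N)\|_X\to1$.

Finally, $\Delta_N(\Theta_N)\le\calL_N(q_{\Theta_N})\to0$ almost surely along a subsequence. Using exact minimizers for the other indices gives the last assertion.
\end{proof}

The next result concerns all algorithms that evaluate $f$ at $N$ points and return an approximation $\hat q$ of $q_0$. The points may be chosen adaptively and at random, and $\hat q$ need not be a network.

\begin{theorem}[necessary number of points]\label{thm:lower}
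For every $C_0\ge1$ there are $c_0,R_0>0$ with the following property. Let $n\ge1$, $R\ge R_0$ and $N\le c_0S(n,R)$. For every algorithm as above, there is a continuous $f$ with $\|f\|\le1$ such that, with probability at least $1/3$,
\begin{equation}\label{eq:lower}
\|\hat q-q_0\|_X\ge C_0\min_{\Theta\in\calB}\|q_\Theta-q_0\|_X+c_0 .
\end{equation}
If $\Omega=(0,1)^d$, $\sigma=\tanh$, $n\ge2$ and the points are independent and uniform, the same holds for $N\le c_0R^d$, with $c_0R^{-d}$ as the last term of \eqref{eq:lower}.
\end{theorem}

\begin{proof}
Let $\gamma\le1/2$, and take $V$ and $\psi_z$ from Lemma \ref{lem:hidden}. Let $\chi_z$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $z+V$ and to $0$ outside $z+2V$. For the data $f=\mp\chi_z\Div\psi_z$, the admissible pair $(0,\pm\psi_z)$ has loss at most $\gamma^2$, while $3/4\le\|f\|^2\le1$. By \eqref{eq:elliptic}, the minimum in \eqref{eq:lower} is at most $C\gamma$, and $\|q_0\|_X\ge c_*$ with $c_*$ independent of $\gamma$. We fix $\gamma$ so that $C_0C\gamma\le c_*/2$.

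Choose $z\in\Omega_0$ and the sign uniformly at random. Condition on the internal randomness of the algorithm, and run it on $f=0$. One of its $N$ points lies in $z+2V$ with probability at most $2^dN|V|/|\Omega_0|$, which is at most $1/3$ for small $c_0$. If none does, the algorithm returns the same output for both signs. The two solutions are opposite, so for at least one sign the error is at least $c_*$. Thus the error is at least $c_*$ with overall probability at least $1/3$. The same is then true for some fixed $z$ and sign, and \eqref{eq:lower} follows for $c_0\le c_*/2$.

On the cube, use instead $R^{-d}\psi^W$ with $W=cR$. It has two neurons and bounded outer weights, so it is represented in $\calB$. Take a cutoff that equals $1$ on $[0,C_\gamma/W]^d$ and vanishes in $\Omega\setminus[0,2C_\gamma/W]^d$. For $N\le c_0R^d$, the uniform points miss its support with probability at least $2/3$, and we conclude as before.
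\end{proof}

For activations such as $\tanh$, Theorems \ref{thm:cea} and \ref{thm:lower} show that quasi-optimality requires exactly $S(n,R)$ points, up to a power of $\log(2nR/\eps)$, on every polytope and every planar Lipschitz domain.

\section{General framework}\label{sec:general}

The proof of Theorem \ref{thm:cea} does not depend on the system being of first order. Let $J$ be a vector of constant-coefficient differential operators of order at most $\kappa$, one of which is the identity, and let $\|q\|_X=\|Jq\|$. Let $\calA$ be a linear space that contains the trial functions $q_\Theta=Qy_\Theta$, where $Q$ is a matrix field and $y_\Theta$ is a shallow network with at most $2n$ neurons. We assume the following.
\begin{itemize}
\item[(H1)] $\calL(q)=\|Tq+F\|^2$ and $\calL_N(q)=\|Tq+F\|_N^2$, where $T=\mathbf C(x)J$ with $\mathbf C$ bounded, and $F=-Tq_0$ for some $q_0\in\calA$.
\item[(H2)] $\|Tq\|\ge c\|q\|_X$ for all $q\in\calA$.
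\item[(H3)] $\sigma$ has bounded continuous derivatives of orders $0$ to $\kappa$, and $Q$ is $C^\kappa$ near $\overline\Omega$.
\end{itemize}
We define $\Lambda$ as in Definition \ref{def:band}, with $W^{\kappa,\infty}$ norms and $\tau=\eps/(nR^{\kappa+1})$. Lemma \ref{lem:band} remains valid, with the same proof.

\begin{theorem}[quasi-optimality, general case]
Under (H1)--(H3), the conclusions of Theorem \ref{thm:cea} hold.
\end{theorem}

\begin{proof}
We have $\sum_j|b_j|(1+|a_j|)^\kappa\le CnR^{\kappa+1}$ and $nR^{\kappa+1}\le\eps e^{(\kappa+1)\Lambda}$. Hence Lemma \ref{lem:spec} holds with mass at most $C\eps e^{(2\kappa+3)\Lambda}$. To absorb the larger mass, we take Taylor degree $(4\kappa+6)\Lambda$ in Lemma \ref{lem:ext} and increase $C_1$ in Lemma \ref{lem:sparse}. The proofs of Lemmas \ref{lem:cover} and \ref{lem:rip} and of Theorem \ref{thm:cea} are unchanged.
\end{proof}

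\begin{remark}[Deep Galerkin Method]
The loss $\|\Delta u+f\|^2$ used in \cite{DGM} and in physics-informed networks fits this framework when the Dirichlet condition is imposed strongly. Take $\kappa=2$ and $\calA=H^2(\Omega)\cap H^1_0(\Omega)$. On a convex polytope, (H2) is the usual $H^2$ regularity estimate. For Gevrey $\sigma$ and $Q$, we obtain quasi-optimality in $H^2(\Omega)$ from $S(n,R)$ points, up to logarithms.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We have identified how the regularization radius of the deep FOSLS method must be related to the number of quadrature points. For wide $\tanh$ networks on the cube, the critical radius is $N^{1/\min\{d,4\}}$ with uniform points. Grading the points raises it to $N^{(d+1)/(2d)}$, and no density gives a larger exponent.

\begin{remark}[curved boundaries]
We do not know whether the count $R^{d-1}$ in case (G) is optimal for some domain when $d\ge3$. It cannot be replaced by $S(n,R)$ on all domains. On the unit ball, with $\vartheta$ as in Lemma \ref{lem:corner} and $|e|=1$, a multiple of $\vartheta(W(1-e\cdot x))e$ is $\gamma$-hidden in the cap $\{1-e\cdot x\le C_\gamma/W\}$. For a uniformly random $e$, any given point lies in such a cap with probability at most $C_\gamma W^{-(d-1)/2}$. The proof of Theorem \ref{thm:lower} then shows that $cR^{(d-1)/2}$ points are necessary, which exceeds $S(n,R)$ for $d\ge5$ and large $R$.
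\end{remark}

\begin{remark}[scope of the results]
The constants and the powers of the logarithm grow with $d$, and we have not optimized them. As in \cite{BB}, the networks have one hidden layer, and we do not show that a particular training algorithm makes $\Delta_N$ small. The lower bounds concern the Dirichlet problem and the $H^1\times H(\Div)$ norm. Theorem \ref{thm:fail} concerns asymptotic minimizers, which are the ones considered in \cite[Theorem 3.3]{BB}. Weaker norms, or a particular selection among the minimizers, might allow convergence with larger radii.
\end{remark}

\end{document}
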